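# The Limits of Knapsack Decomposition for Chance-Constrained Supply without Transshipment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kress, Penn and Polukarov showed that a chance-constrained logistics problem with free transshipment splits into a series of minmax multidimensional knapsack problems (MKPs). They proposed the variant without transshipment as an extension. We study that variant with $n$ demand points, $N$ Markovian scenarios, equal unit costs, and a horizon that is part of the input. We prove that it is PSPACE-hard to approximate within any constant. Hence no polynomial series of MKPs achieves a constant ratio, unless PSPACE equals the polynomial hierarchy. Such a series does achieve the ratio $O(\log^3(n+N))$. We also find an unconditional trade-off for plans, which are tables of single-period solutions linked by scenario transitions. Let $0<\gamma<1$ with $1/\gamma$ not an integer, let $N\le n^2$, and let $\Delta\le \mathrm{OPT}$ be the largest consumption that has to be replenished. For plans with at most $2^{n^\gamma}$ entries, the best $\rho$ in the guarantee $\rho\cdot\mathrm{OPT}+\Delta$ tends to $\lceil 1/\gamma\rceil$ as $n$ grows.

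**Keywords:** chance constraints; transshipment; decomposition; PSPACE-hardness; finite-memory policies

## 1. INTRODUCTION

We examine how far the decomposition theorem of Kress, Penn and Polukarov [13] can be extended. In their model a depot supplies several demand points (DPs). In every period, whatever has happened before, the stocks must cover the coming demands with a prescribed probability. For one period this is the *minmax multidimensional knapsack problem* (MKP). They solve the two-period problem by a series of MKPs and note that the decomposition extends to more periods.

The decomposition relies on free transshipment, which lets stock that was placed for one period be moved for the next. Forbidding transshipment is one of the extensions proposed in [13]. The resulting problem is easily seen to be NP-hard. This does not rule out a decomposition, because the MKP is itself NP-hard [13], even with equal probabilities [14]. We ask whether *some* series of MKPs, chosen adaptively, can still solve the problem approximately, and how many single-period solutions a good supply plan must contain.

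Restricted policies are common in multistage optimization. Bertsimas and Caramanis [3] study finite lists of contingency decisions. Castro et al. [4] tie integer decisions to the states of a Markov chain. Sereshti et al. [16] use two-stage approximations in a lot-sizing model with a joint service constraint in each period. Dyer and Stougie [8] prove PSPACE-hardness of multistage stochastic programming when decisions affect the probabilities, which they do not in our model.

The closest results concern games. Exact PSPACE-hardness is known for coverage games [5], generalized reachability games [9] and online vertex cover with a map [11]. Exponential memory requirements appear in [9], and trade-offs between memory and performance in games with counters are studied in [10]. Condon et al. [7] prove that a quantified satisfiability problem is PSPACE-hard to approximate within *some* constant, and our reduction starts from their theorem. Online set cover algorithms [1] give polylogarithmic ratios for the simple constraints used in our lower bounds. They keep a weight for every set, and they do not treat general joint chance constraints.

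We prove three results for the multi-period problem with Markovian scenarios and equal unit costs.

1. Approximation within *every* constant is PSPACE-hard, even when each single-period problem has a bounded number of scenarios (Theorem 4.1).
2. A plan of polynomial size always achieves a polylogarithmic ratio, and a polynomial series of MKPs finds one (Theorem 5.2 and Corollary 5.4).
3. Plans with $N^{O(n^{1/r})}$ entries achieve the ratio $r+\varepsilon$, apart from an additive term for consumption. Beating $r+1-\varepsilon$ can require $\exp(\Omega(n^{1/r}))$ entries (Theorems 4.3 and 5.1).

We know of no earlier bounds of these kinds for this model. The upper bounds borrow the digit-by-digit rebuilding schedules of Bentley and Saxe [2] and the random ranks of skip lists [15]. They are also related in spirit to the recursive algorithm of Chekuri and Pál [6].

Section 2 states the model, and Section 3 embeds a covering game in it. The lower bounds are proved in Section 4. Section 5 gives the upper bounds, whose main proofs are in the Appendix, and Section 6 concludes.

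## 2. MOTIVATION AND NOTATION

Consider an operation of $T$ periods in which ammunition that has been delivered to a weapon cannot be recalled. The scenarios form disjoint finite sets $S^0=\{o\},S^1,\dots,S^T$, with $N$ elements in all. Each $t\ne o$ has a demand vector $d^t\in\mathbb Z_+^n$. Scenario $s\in S^\tau$ is followed by $t\in S^{\tau+1}$ with rational probability $p_{st}$. If $p_{st}>0$, then $t$ is a *successor* of $s$. Given rational thresholds $Q_1,\dots,Q_T\in(0,1]$, the stocks that are adequate after $s\in S^\tau$, $\tau<T$, form the set

$$F_s=\Big\{z\in\mathbb Z_+^n:\ \sum_{t:\,d^t\le z}p_{st}\ge Q_{\tau+1}\Big\}.$$

Write $|z|=\sum_i z_i$. Minimizing $|z|$ over $F_s$ is an MKP.

A *history* is a sequence $h=(o,s_1,\dots,s_\tau)$, $0\le\tau<T$, in which each scenario is a successor of the previous one. Let $s(h)$ be its last scenario and let $D(h)=\sum_{j=1}^{\tau}d^{s_j}$. A *policy* assigns to each history a vector $u(h)\in\mathbb Z^n$ of cumulative deliveries. The problem is

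$$\mathrm{OPT}=\min_u\ \max_h\ |u(h)| \tag{1}$$

subject to

$$u(h)-D(h)\in F_{s(h)}\quad\text{for all }h, \tag{2}$$

$$u(h)\le u(h')\quad\text{whenever }h'\text{ extends }h. \tag{3}$$

The objective is the total supply placed initially at the DPs and the depot. Constraint (3) forbids transshipment. Put $\Delta=\max_h|D(h)|$. By (2), $\Delta\le\mathrm{OPT}$.

For $T=2$, problem (1)–(2) is the two-period model of [13] with $C_X=C_Y=1$. For any $T$, it is solved by choosing one optimal MKP solution $z^s\in F_s$ for each scenario and setting $u(h)=D(h)+z^{s(h)}$. The following definition generalizes this form of solution by allowing several vectors for each scenario.

A *plan* is a finite set of *entries*, one of which is the starting entry. An entry has a scenario $s\notin S^T$ and a vector $z\in F_s$. For each successor $t\notin S^T$ of $s$, it also has a pointer to an entry with scenario $t$. The starting entry has scenario $o$. The *size* of the plan is its number of entries.

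A history $h$ with prefixes $h_0,\dots,h_\tau$ leads through entries with vectors $z^0,\dots,z^\tau$. In each period, every DP whose stock is below the current vector is topped up. This gives

$$u(h)=\max_{0\le j\le\tau}\big(D(h_j)+z^j\big),$$

where the maximum is componentwise. This policy satisfies (2) and (3), and its objective value is the *cost* of the plan. The cost is at most the *nominal cost*

$$\max_h\Big(|D(h)|+\sum_{j=0}^{\tau}\big|(z^j-z^{j-1})^+\big|\Big),\qquad z^{-1}=0. \tag{4}$$

The nominal cost can be computed by finding a longest path through the entries.

## 3. THE REQUEST GAME

Give each DP $i$ a positive integer weight $w_i$, and let $w_{\max}$ be the largest weight. A *request graph* is an acyclic digraph with distinct source and sink, in which every node lies on a source–sink path. Each node $v$ either is *idle* or carries a *request* $A(v)$, which is a nonempty set of DPs. The source and the sink are idle.

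Nature moves a token from the source to the sink. The planner holds a set $H$ of DPs, initially empty. At each node she may add DPs to $H$. If the node carries a request, then $H$ must meet it before the token moves on. The *value* $V$ is the least final weight of $H$ that she can guarantee.

EXAMPLE 1: There are four DPs of weight 1. Nature requests $\{1\}$ or $\{2\}$, and then $\{3\}$ or $\{4\}$. The paths merge, and the requests $\{1,2\}$ and $\{3,4\}$ follow. Here $V=2$. A planner who answers each node with a fixed DP can be made to pay 4.

PROPOSITION 3.1: Fix a rational $Q\in(0,1)$. From a request graph one can construct in polynomial time an instance of (1)–(3), with all thresholds equal to $Q$, such that:

(i) Every path from the source to a node other than the sink corresponds to a history with $D=0$. If the path ends at a request $A$, then the corresponding set $F_s$ is $\{z\in\mathbb Z_+^n: z_i\ge w_i\text{ for some }i\in A\}$.

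(ii) Each scenario has positive demand at no more than one DP, $\Delta\le w_{\max}$, and $V\le\mathrm{OPT}\le V+w_{\max}$.

(iii) The number of successors of a scenario is at most the largest out-degree plus the largest request size. If all source–sink paths have equal length, then $N$ is at most twice the number of nodes plus $\sum_v|A(v)|$.

PROOF: Let $T$ be the length of a longest path. We use three types of scenarios.

- If a path with $\tau$ arcs leads from the source to $v$, then $S^\tau$ contains a *quiet* scenario $(v,\tau)$ with zero demand. The copy of the source is $o$.
- For each such $(v,\tau)$ and each $i\in A(v)$, the set $S^{\tau+1}$ contains an *active* scenario with demand $w_i$ at DP $i$ and zero elsewhere.
- Each $S^\tau$, $\tau\ge1$, contains an *end* scenario with zero demand.

Before period $T$, active scenarios, end scenarios and copies of the sink are followed by the next end scenario. A copy of any other idle node is followed, with equal probabilities, by the copies of its out-neighbors.

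If $v$ carries a request $A$, let $\eta=\min\{Q,1-Q\}/(2|A|)$. The copies of its out-neighbors share the probability $Q-\eta$ equally, and its active scenarios share the rest equally. Each active scenario then has probability at least $\eta$. So a nonnegative stock is adequate exactly when it covers at least one active scenario. This proves (i), and (iii) follows by counting.

A history contains at most one active scenario, so $\Delta\le w_{\max}$. A policy yields the strategy $H=\{i:u_i(h)\ge w_i\}$, so $V\le\mathrm{OPT}$. Conversely, take an optimal strategy, and let $H$ be its set after the quiet part of a history $h$. Set $u_i(h)=D_i(h)+w_i$ for $i\in H$, and $u_i(h)=D_i(h)$ otherwise. This policy satisfies (2) and (3) and costs at most $V+\Delta$. □

We combine request graphs in three ways.

- In a *series*, an arc joins the sink of each graph to the source of the next.
- In a *choice*, a new source leads to the sources of the graphs, and their sinks lead to a new sink.
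- In a *race* between $G$ and $G'$, the token is at a pair $(v,v')$ of nodes, starting at the two sources. Each arc advances one coordinate along an arc of its graph. Once a coordinate is at its sink, the only arc leads to a new sink. Unreachable pairs are deleted. A pair is idle if $v$ or $v'$ is idle, and otherwise it carries the request $A(v)\cup A(v')$.

The planner has no influence on the token. A race nevertheless lets her decide which of two games to play.

## 4. LOWER BOUNDS

### 4.1. Complexity

In a quantified Boolean formula, an existential and a universal player set their variables in the order of quantification. We use the following result.

THEOREM (Condon, Feigenbaum, Lund and Shor [7]): There is a constant $\delta>0$ such that, for quantified CNF formulas with at most three literals per clause, it is PSPACE-hard to distinguish between two cases:

(a) the existential player can make all clauses true;

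(b) the universal player can make at least a fraction $\delta$ of the clauses false.

A direct encoding, with one DP for each literal, cannot give a gap above 2, since the planner may stock all the literals. We nest the encoding so that her losses at different depths add up.

THEOREM 4.1: Fix $\rho\ge1$ and a rational $Q\in(0,1)$. Given an instance of (1)–(3) and an integer $B$, it is PSPACE-hard to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>\rho B$. This holds even if all thresholds equal $Q$, each scenario has positive demand at no more than one DP, and each scenario has $2^{O(\rho)}$ successors.

In particular, the parameter $k$ in the $O(n^k)$ algorithm of [13] is bounded in every period of these instances.

PROOF: Take a formula with $\mu$ nonempty clauses and variables $\xi_1,\dots,\xi_b$, quantified in this order. Let $\omega_c$ be the number of clauses containing the variable $\xi_c$. We may assume $\omega_c\ge 1$. Put $W=\sum_c\omega_c\le3\mu$ and $r=\lceil6\rho/\delta\rceil$.

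The DPs are the strings of $r$ literals. A string $\pi$ of $r-j$ literals has *height* $j$. Its weight $w(\pi)$ is the product of the numbers $\omega_c$ corresponding to its literals. Let $w_\pi(H)$ be the total weight of the DPs in $H$ that begin with $\pi$.

We say that $H$ *fills* a string $\pi$ of height 0 if $\pi\in H$. It fills a string $\pi$ of positive height if, for every $c$, it fills $\pi\xi_c$ or $\pi\bar\xi_c$. By induction on the height $j$,

$$H\text{ fills }\pi\quad\Longrightarrow\quad w_\pi(H)\ge w(\pi)W^j. \tag{5}$$

Filling can be tested by requests. At height 0, let $\mathcal A(\pi)=\{\{\pi\}\}$. At positive height, let $\mathcal A(\pi)$ consist of all unions $A\cup A'$ with $A\in\mathcal A(\pi\xi_c)$ and $A'\in\mathcal A(\pi\bar\xi_c)$, for $c=1,\dots,b$. A set meets all the unions formed from two families exactly when it meets all members of one of the two. Hence $H$ fills $\pi$ exactly when it meets every member of $\mathcal A(\pi)$. This family has at most $b^{2^j-1}$ members, each of size $2^j$.

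*Construction.* At height 0, the graph $G(\pi)$ is a path with the single request $\{\pi\}$. At positive height, it is a series of $b$ stages followed by a test. Stage $c$ combines $G(\pi\xi_c)$ and $G(\pi\bar\xi_c)$, by a choice if $\xi_c$ is universal and by a race if it is existential.

The test is a path of requests. For each clause, it lists all unions obtained by taking one member of $\mathcal A(\pi\lambda)$ for each literal $\lambda$ of that clause. Thus $H$ meets all requests of the test exactly when every clause has a literal $\lambda$ such that $H$ fills $\pi\lambda$.

We use the graph of the empty string. A race at most squares the number of nodes, up to an additive constant, and $r$ is fixed. The graph therefore has polynomial size. By induction, its out-degrees are at most $2^r$ and its requests have size at most $3\cdot2^{r-1}$.

*Case (a).* We claim that the planner can meet all requests of $G(\pi)$ by acquiring a set of weight $w(\pi)W^j$ that fills $\pi$. This is clear for $j=0$.

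For $j>0$, she regards the literal selected by nature in a universal stage as true. In an existential stage she selects a true literal by the winning strategy for the formula. In either case, if $\lambda$ is the true literal, she plays her inductive strategy for $G(\pi\lambda)$. In a race she applies it to the corresponding coordinate, which meets all requests of the race. If the race ends before that coordinate reaches its sink, she simulates an arbitrary continuation and acquires the DPs that it calls for.

Stage $c$ costs $w(\pi)\omega_cW^{j-1}$. Every clause has a true literal, so the test costs nothing. This proves the claim, and $V\le W^r$.

*Case (b).* We claim that nature has a strategy in $G(\pi)$ with the following property. Whatever set the planner holds initially, and whichever DPs she adds, on arrival at the sink $H$ fills $\pi$ and

$$w_\pi(H)\ge(1+j\delta/3)\,w(\pi)W^j. \tag{6}$$

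Again $j=0$ is clear. For $j>0$, nature builds a truth assignment stage by stage. In a universal stage it selects a true literal $\lambda$ by the universal player's strategy, and it plays its inductive strategy in $G(\pi\lambda)$.

In a race, nature runs both inductive strategies. After the planner's move, at least one coordinate is idle or has its own request met. Nature advances such a coordinate according to the strategy for that coordinate. Each coordinate thus traces a legal play of its own game. When one of them, say that of $G(\pi\lambda)$, reaches its sink, nature declares $\lambda$ true.

The inductive conclusion now holds for $\pi\lambda$ for every true literal $\lambda$, and it persists as $H$ grows. In particular, $H$ fills $\pi$.

The assignment makes at least $\delta\mu$ clauses false. After the test, let $E$ be the set of indices $c$ such that $H$ fills $\pi\lambda$ for the *false* literal $\lambda$ of $\xi_c$. Every false clause contains a variable with index in $E$. Therefore $\sum_{c\in E}\omega_c\ge\delta\mu\ge\delta W/3$. The sets of DPs beginning with different strings $\pi\lambda$ are disjoint. Applying the inductive bound to the true literals and (5) to these false literals gives

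$$w_\pi(H)\ge w(\pi)W^{j-1}\Big[\big(1+(j-1)\delta/3\big)W+\delta W/3\Big],$$

which is (6). Thus $V\ge(1+2\rho)W^r$.

Finally, apply Proposition 3.1 and put $B=2W^r$. Since $w_{\max}\le W^r$, we have $\mathrm{OPT}\le B$ in case (a) and $\mathrm{OPT}>\rho B$ in case (b). □

By a *polynomial series of MKPs* we mean a deterministic polynomial-time algorithm that may call an exact MKP solver on instances of its choice.

COROLLARY 4.2: Fix $\rho\ge1$. Unless PSPACE equals the polynomial hierarchy, no polynomial series of MKPs does either of the following on all instances:

(i) compute a number between $\mathrm{OPT}$ and $\rho\cdot\mathrm{OPT}$;

(ii) compute, from the instance and a history $h$, the vector $u(h)$ of a policy that satisfies (2) and (3) and costs at most $\rho\cdot\mathrm{OPT}$.

PROOF: An NP oracle can simulate the solver. Under (i), the problem of Theorem 4.1 is in $\mathrm P^{\mathrm{NP}}$. Under (ii), it is decided by asking whether $|u(h)|\le\rho B$ for all $h$, which is a $\mathrm{coNP}^{\mathrm{NP}}$ question. □

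The same proof applies if the solver handles arbitrary integer linear programs.

### 4.2. The Size of Plans

For plans, no complexity assumption is needed.

THEOREM 4.3: Fix a rational $Q\in(0,1)$. The following hold for all large $n$, on instances with $n$ DPs, demands in $\{0,1\}^n$ and all thresholds equal to $Q$.

(i) Fix an integer $r\ge1$ and $\varepsilon\in(0,1)$. For a constant $\kappa=\kappa(r,\varepsilon)>0$, there is an instance with $N=O(n)$ in which every plan of size at most $\exp(\kappa n^{1/r})$ costs at least $(r+1-\varepsilon)\mathrm{OPT}+\Delta$.

(ii) Fix $\beta\ge1$. There is an instance with $N=O(n\log n)$ in which every plan of size at most $\exp((\ln n)^\beta)$ costs $\Omega(\log n/\log\log n)\cdot\mathrm{OPT}$.

PROOF: Take positive integers $b,q,r$ with $(bq)^r\le n$. The DPs are the strings of $r$ pairs $(c,\ell)$, with *index* $c\in\{1,\dots,b\}$ and *label* $\ell\in\{1,\dots,q\}$. Any remaining DPs are unused. All weights are 1, and a string of $r-j$ pairs has height $j$.

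At height 0, $G(\pi)$ is a path with the single request $\{\pi\}$. At height $j>0$, it is a series of $b$ stages followed by a *review*. Stage $c$ is a choice among the $q$ graphs $G(\pi(c,\ell))$. The review is a path with one request for each index string $(c_1,\dots,c_j)$. That request consists of all DPs $\pi(c_1,\ell_1)\cdots(c_j,\ell_j)$, with arbitrary labels $\ell_1,\dots,\ell_j$.

Apply Proposition 3.1 to the graph of the empty string. Its source–sink paths have equal length. Each height contributes $O(n)$ nodes and requests of total size at most $n$. Hence $N=O(rn)$.

View the index strings of length at most $r$ as the nodes of a $b$-ary tree. A play assigns a label $\ell(v)$ to each nonroot node $v$. Each leaf, together with the labels on its path from the root, determines a *true* DP. The $b^r$ true DPs are requested singly, and they meet all review requests. Therefore $\mathrm{OPT}\le b^r+1$ and $\Delta\le1$.

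Fix a plan of size $K$, and draw the labels independently and uniformly. Let $v$ be a tree node of depth $m<r$. Let $E_v$ be the set of entries whose scenario is the first node of the review of some string with index string $v$.

The review is a path, so an entry $e\in E_v$ determines all entries used along it. For each leaf below $v$, the entry used at that leaf's request stocks some DP of the request. Choose the first such DP, and call its label in position $m+1$ the *guess* of $e$ for that leaf.

Let $f_{e,c}(\ell)$ be the fraction of the leaves below the child $vc$ for which $e$ guesses $\ell$. The fraction of correct guesses of $e$ is

$$Z_e=\frac1b\sum_{c=1}^b f_{e,c}\big(\ell(vc)\big).$$

For fixed $e$, the $b$ terms in the sum are independent, lie in $[0,1]$ and have mean $1/q$. Hoeffding's lemma [12] gives $\mathbb E\exp(\theta(Z_e-1/q))\le\exp(\theta^2/(8b))$ for $\theta>0$. Summing over $e$ and using Jensen's inequality,

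$$\mathbb E\max_{e\in E_v}Z_e\le\frac1q+\inf_{\theta>0}\Big(\frac{\ln K}{\theta}+\frac{\theta}{8b}\Big)=\frac1q+\sqrt{\frac{\ln K}{2b}}.$$

This bounds the expected fraction of correct guesses of the entry that the plan actually reaches.

A wrong guess at depth $m$ stocks a DP whose first $m$ labels are true and whose next label is not. Such a DP determines both its leaf and $m$. So all wrong guesses in a play stock distinct DPs, and none of these is a true DP. There are $b^r$ guesses at each depth. It follows that, in some play, the plan delivers at least

$$b^r\left[1+r\left(1-\frac1q-\sqrt{\frac{\ln K}{2b}}\right)\right] \tag{7}$$

units.

For (i), take $q=\lceil3r/\varepsilon\rceil$, $b=\lfloor n^{1/r}/q\rfloor$ and $\kappa=(\varepsilon/(3r))^2/q$. For large $n$ we have $2b\ge n^{1/r}/q$, so (7) is at least $(r+1-2\varepsilon/3)b^r$. For large $n$ this exceeds $(r+1-\varepsilon)(b^r+1)+1$.

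For (ii), take $q=2$, $b=\lceil8(\ln n)^\beta\rceil$ and $r=\lfloor\ln n/\ln(2b)\rfloor$. Then (7) is at least $(1+r/4)b^r$, while $\mathrm{OPT}\le2b^r$. □

Theorem 4.3 concerns plans only. A rule that inspects the current stocks before selecting its target vector does well on these instances. Such rules, when computed by a polynomial series of MKPs, are covered by Corollary 4.2(ii).

## 5. APPROXIMATE DECOMPOSITION

The next two theorems show how close the lower bounds are to the truth. They hold for all instances of (1)–(3) and are proved in the Appendix.

THEOREM 5.1: For every integer $r\ge1$ and every $\varepsilon\in(0,1]$, there is a plan of nominal cost at most $(r+\varepsilon)\mathrm{OPT}+\Delta$ and size at most

$$(1+2rn/\varepsilon)\,N^{1+r(2rn/\varepsilon)^{1/r}}.$$

THEOREM 5.2: There is a plan of size $O(Nn^3\log^2(n+N))$ and nominal cost $O(\log^3(n+N))\cdot\mathrm{OPT}$.

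COROLLARY 5.3: Let $\rho_n(K)$ be the infimum of the numbers $\rho$ such that every instance with $n$ DPs and $N\le n^2$ has a plan of size at most $K$ and cost at most $\rho\cdot\mathrm{OPT}+\Delta$.

(i) If $0<\gamma<1$ and $1/\gamma$ is not an integer, then

$$\lim_{n\to\infty}\rho_n\big(2^{n^\gamma}\big)=\lceil1/\gamma\rceil.$$

(ii) For fixed $\beta>3$, we have $\rho_n\big(\exp((\ln n)^\beta)\big)=\Theta(\log n/\log\log n)$.

PROOF: For (i), apply Theorem 5.1 with $r=\lceil1/\gamma\rceil$, for which $1/r<\gamma$. Apply Theorem 4.3(i) with $r=\lceil1/\gamma\rceil-1$, for which $1/r>\gamma$. Then let $\varepsilon$ tend to 0.

For (ii), Theorem 5.1 with $\varepsilon=1$ and $r=\lceil\ln n/\ln\ln n\rceil$ gives size $\exp(O(\log^3n))$. The lower bound is Theorem 4.3(ii), since $\Delta\le\mathrm{OPT}$. □

For example, the limiting ratio is 2 for all $\gamma\in(1/2,1)$, and it jumps to 3 for $\gamma\in(1/3,1/2)$.

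COROLLARY 5.4:

(i) A polynomial series of MKPs finds a plan of nominal cost $O(\log^3(n+N))\cdot\mathrm{OPT}$.

(ii) Suppose that $\rho(L)\to\infty$, where $L$ is the input length. For every $\eta>0$, a nondeterministic algorithm running in time $2^{O(L^\eta)}$ accepts if $\mathrm{OPT}\le B$ and rejects if $\mathrm{OPT}>\rho(L)B$.

PROOF: A plan and its nominal cost can be checked in time polynomial in $L$ and the length of the plan's encoding. The components of its vectors, at reachable entries, are bounded by its nominal cost.

For (i), consider the question whether there is a plan of the size in Theorem 5.2, with nominal cost at most a given number, whose encoding begins with a given string. This question is in NP. It therefore reduces to the MKP, which is NP-complete [13, Theorem 4.3]. Binary search on the nominal cost, followed by a bit-by-bit search, finds the plan.

For (ii), fix an integer $r>1/\eta$, and guess a plan of the size in Theorem 5.1 with $\varepsilon=1$. Accept if its nominal cost is at most $(r+2)B$. This is correct whenever $\rho(L)\ge r+2$, and the finitely many remaining inputs are handled by a table. □

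Thus the constant in Theorem 4.1 cannot be replaced by any function of the input length that tends to infinity, unless PSPACE lies in nondeterministic subexponential time.

## 6. SUMMARY AND CONCLUSIONS

With free transshipment, one MKP solution for each scenario is optimal. Without it, a polynomial series of MKPs achieves a polylogarithmic ratio, but no constant ratio unless PSPACE equals the polynomial hierarchy. For plans, the trade-off between size and cost is a staircase with integer steps.

The lower bounds use long horizons. They also use the requirement, taken from [13], that the depot suffice for every history, however unlikely. Other fixed positive costs $C_X,C_Y$ change the objective by at most a constant factor, so only the exact constants depend on the costs being equal.

Two questions remain open. For polynomially many scenarios, the best ratio of polynomial-size plans lies between $\Omega(\log n/\log\log n)$ and $O(\log^3n)$. We also do not know whether the term $\Delta$ can be removed from the bound that Theorem 5.1 gives on the actual cost. It adds at most 1 to the ratio.

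## APPENDIX

Both proofs simulate an optimal policy while remembering only a few checkpoints of the history. The forgotten parts are replaced by standard histories with the same endpoints. Each replacement requires some stock to be delivered again, and we bound the total.

If $\mathrm{OPT}=0$, then the zero vector at each reachable scenario gives the required plan. So assume $\mathrm{OPT}>0$.

*Rounding.* Let $u$ be an optimal policy, fix $\theta\in(0,1]$, and put $g=\lceil\theta\,\mathrm{OPT}/n\rceil$. Obtain $y(h)$ by rounding each component of $u(h)$ up to a multiple of $g$. Then $y$ is nondecreasing along histories. Also $y(h)\in F_{s(h)}$, because $y(h)\ge u(h)-D(h)$. Put $\nu(h)=|y(h)|/g$ and $a=\max_h\nu(h)$. Rounding adds at most $g-1$ to each component, so

$$ag\le(1+\theta)\mathrm{OPT},\qquad 1\le a\le2n/\theta. \tag{8}$$

*Positions.* Let $h^-$ be $h$ without its last scenario. For $h=(o)$, put $y(h^-)=0$ and $\nu(h^-)=0$. A *position* is a pair $(h,x)$, where $x$ is an integer with $\nu(h^-)\le x\le\nu(h)$. It has scenario $s(h)$ and *level* $x$, and it is *complete* if $x=\nu(h)$.

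The positions form a tree with root $((o),0)$. An incomplete position $(h,x)$ has the single child $(h,x+1)$. A complete position has a child $(ht,x)$ for each successor $t\notin S^T$ of $s(h)$.

For each $h$, fix a way of passing from $y(h^-)$ to $y(h)$ by adding $g$ to one component at a time. This gives every position $P$ of level $x$ a vector $y(P)$ with $|y(P)|=xg$. These vectors are nondecreasing down the tree. The vector of a complete position with scenario $s$ lies in $F_s$.

Fix an ordering of the positions. Let $\operatorname{ext}(P;s,x)$ be the first descendant of $P$ with scenario $s$ and level $x$, if there is one. A position counts as its own descendant.

*Records.* Suppose that each level $x\in\{0,\dots,a\}$ is assigned a list of levels $x_1\le\dots\le x_j=x$. The list for $x=0$ may be empty. Put $x_0=0$. We require the following property for $x<a$:

(∗) For some $i\le j+1$, the list of $x+1$ consists of $x_1,\dots,x_{i-1}$ followed by one or more copies of $x+1$.

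A tuple $(x;s_1,\dots,s_j;s)$ is a *record* if all the positions

$$P_0=\text{root},\qquad P_l=\operatorname{ext}(P_{l-1};s_l,x_l)\quad(1\le l\le j),\qquad P=\operatorname{ext}(P_j;s,x)$$

exist. The record has scenario $s$ and vector $y(P)$, and it is complete if $P$ is. The initial record has $x=0$ and all its scenarios equal to $o$.

The *charge* for passing from a record with vector $y$ to one with vector $y'$ is $|(y'-y)^+|$.

LEMMA A1: Let $(x;s_1,\dots,s_j;s)$ be a record.

(i) If it is complete and $t\notin S^T$ is a successor of $s$, then $(x;s_1,\dots,s_j;t)$ is a record with the same vector. Passing to it is called an *advance*.

(ii) If it is incomplete and $i$ is as in (∗), then $(x+1;s_1,\dots,s_{i-1},s,\dots,s;s)$ is a record. Passing to it is called a *purchase of depth* $i$.

(iii) The charge for passing to any record of level $x'$ with the same position $P_{i-1}$ is at most $(x'-x_{i-1})g$.

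PROOF: In (i), $P$ has a child with scenario $t$ and level $x$. This child is a descendant of $P_j$, so $\operatorname{ext}(P_j;t,x)$ exists. All descendants of $P_j$ of level $x$ have the vector $y(P_j)$.

In (ii), the child of $P$ has scenario $s$ and level $x+1$, and it is a descendant of $P_{i-1}$. So the new $P_i$ exists. The later positions exist because they are required to have the same scenario and level as the new $P_i$.

In (iii), both vectors dominate $y(P_{i-1})$. Hence $(y'-y)^+\le y'-y(P_{i-1})$. □

PROOF OF THEOREM 5.1: Take $\theta=\varepsilon/r$ and $b=\lfloor a^{1/r}\rfloor+1$, so that $a<b^r$. For $x\ge1$, let $b^{v(x)}$ be the largest power of $b$ dividing $x$. Define the list of $x$ to be the list of $x-b^{v(x)}$ followed by $x$. The list of 0 is empty.

Subtracting $b^{v(x)}$ lowers the last nonzero base-$b$ digit of $x$ by one. So the length of the list is the digit sum of $x$, which is at most $r(b-1)\le ra^{1/r}$. If $v=v(x+1)$, then the last $v$ digits of $x$ equal $b-1$. Lowering them to zero gives $x+1-b^v$. Hence the list of $x+1-b^v$ is a prefix of the list of $x$, and (∗) holds.

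The entries of the plan are the complete records. The starting entry is obtained from the initial record by making purchases until the record is complete. The pointer for a successor $t$ is obtained by advancing to $t$ and then doing the same. This terminates, because each purchase raises the level. There are at most $(a+1)N^{1+ra^{1/r}}$ records, and (8) gives the stated size.

Along any history, each level $x\ge1$ is reached by at most one purchase. By Lemma A1(iii), that purchase is charged at most $b^{v(x)}g$. Advances are free. The total charge is therefore at most

$$g\sum_{x=1}^a b^{v(x)}\le g\sum_{v=0}^{r-1}b^v\lfloor a/b^v\rfloor\le rag\le(r+\varepsilon)\mathrm{OPT}.$$

Charges satisfy the triangle inequality, so this also bounds the sum in (4). □

PROOF OF THEOREM 5.2: Take $\theta=1$, $R=\lceil\log_2(n+N)\rceil+2$ and $b=2R$. Choose $r$ with $b^{r-1}\le a<b^r$. Since $a\le2n$, we have $r\le R$ and $a+1\le2^R$. The list of $x$ now has the $r$ terms

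$$x_i=b^{r-i}\lfloor x/b^{r-i}\rfloor,\qquad i=1,\dots,r.$$

Property (∗) holds with $i$ the least index such that $b^{r-i}$ divides $x+1$.

*Ranks.* For given $x,s,i$ and $s_1,\dots,s_{i-1}$, the *candidate set* consists of all scenarios $s_i$ that occur in some record $(x;s_1,\dots,s_{i-1},s_i,\dots;s)$. There are at most $(a+1)rN^r$ candidate sets. We claim that the scenarios can be given ranks in $\{0,\dots,R-1\}$ so that, in each candidate set, at most $b^2$ members attain the highest rank present.

Draw the ranks independently, with $\Pr[\text{rank}\ge j]=2^{-j}$ for $j\ge0$. Some rank is $R$ or more with probability at most $N2^{-R}\le1/4$. Now fix a candidate set and $j<R$, and condition on which of its members have rank at least $j$. If there are more than $b^2$ of them, then the probability that none has a higher rank is at most $2^{-b^2}=2^{-4R^2}$. The number of choices of a set and of $j$ is at most

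$$(a+1)rN^rR\le2^{R^2+3R}\le2^{2R^2}.$$

The total failure probability is less than 1, which proves the claim. Fix such ranks.

*The plan.* A *switch of depth* $i$ replaces a record by one that has the same $x$, $s$ and $s_1,\dots,s_{i-1}$, and an $s_i$ of higher rank. A record is *settled* if it is complete and admits no switch. The entries of the plan are the settled records.

To settle a record, apply purchases and switches by any fixed rule until none is possible. Each step increases

$$(x,\operatorname{rank}s_1,\dots,\operatorname{rank}s_r)$$

lexicographically, so the process terminates. The starting entry is obtained by settling the initial record. Each pointer is obtained by advancing and then settling.

In a settled record, every $s_i$ has the highest rank in its candidate set. Given $x$ and $s$, there are thus at most $b^2$ choices for each of $s_1,\dots,s_r$ in turn. The size of the plan is at most

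$$(a+1)Nb^{2r}\le(a+1)N(ab)^2=O\big(Nn^3\log^2(n+N)\big).$$

*The cost.* Fix a history, and put $a_i=a/b^{r-i}$. A purchase of depth $i$ reaches a new positive multiple of $b^{r-i}$, so there are at most $a_i$ such purchases. Let $c_i$ be one plus the number of purchases and switches of depth at most $i$. Then $c_0=1\le a_1$.

Mark the start, all purchases and switches of depth less than $i$, and all purchases of depth $i$. There are at most $c_{i-1}+a_i$ marked events. Outside these events, $s_i$ changes only by switches of depth $i$, each of which raises its rank. So at most $R-1$ such switches follow a marked event before the next one, or before the history ends. Consequently

$$c_i\le R\,(c_{i-1}+a_i).$$

Since $b=2R$, induction gives $c_i\le ba_i=a_{i+1}$.

A purchase or switch of depth $i$ preserves $P_{i-1}$, and the new level exceeds $x_{i-1}$ by less than $b^{r-i+1}$. By Lemma A1(iii), the total charge is at most

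$$\sum_{i=1}^r ba_i\cdot b^{r-i+1}g=rb^2ag\le8R^3\,\mathrm{OPT}.$$

By (4), the nominal cost is at most $(8R^3+1)\mathrm{OPT}$. □
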